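# Exponential fluctuation bounds for viscosity paths with strong pseudocontractions

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $T$ be a continuous pseudocontraction with a fixed point and let $f$ be a continuous $\alpha$-strong pseudocontraction, both self-mappings of a closed convex subset of the unit ball of a real Banach space. We study the number of $\varepsilon$-fluctuations of the path $x_t=tf(x_t)+(1-t)Tx_t$. In an infinite-dimensional Hilbert space, for fixed $\alpha$ and $\varepsilon\to0$, the largest possible number is
$$\exp\Big(\frac{\pi+o(1)}{(1-\alpha)\varepsilon}\Big),$$
whereas it is at most $4/\varepsilon^2$ for constant $f$. The lower bound holds in every infinite-dimensional Banach space. The upper bound holds in $L^q$, $1<q<\infty$, with $\pi$ replaced by a constant depending on $q$. In Hilbert space, the lower bound also applies to every process whose terms depend continuously on $T$ and which converges to the limit of the path for all firmly nonexpansive $T$. For a fixed pair $(T,f)$ in Hilbert space, the number is $\exp(o(1/\varepsilon))$, and this cannot be improved.

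**MSC:** 47H06; 47H09; 47J25; 42A50

**Keywords:** accretive operator; strong pseudocontraction; viscosity approximation; fluctuation; lower bound

## 1 Introduction and preliminaries

Throughout, $E$ is a real Banach space with closed unit ball $B_E$ and normalized duality mapping $J$. The letter $H$ denotes a real Hilbert space, and $P_K$ is the metric projection onto a nonempty closed convex set $K\subset H$. We fix $\alpha\in(0,1)$ and write $k=1-\alpha$.

Let $C\subset E$ be nonempty, closed and convex. We call $f:C\to C$ an *$\alpha$-strong pseudocontraction* if
$$\langle f(x)-f(y),x^*\rangle\le\alpha\|x-y\|^2,\quad\forall x,y\in C,\ x^*\in J(x-y).$$
A *pseudocontraction* $T$ satisfies this inequality with $1$ in place of $\alpha$, and $F(T)$ is its fixed point set. The inequality is often required for only one $x^*\in J(x-y)$. Our upper bounds concern smooth spaces, where the two conventions agree, and our examples satisfy the stronger one.

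If $T$ and $f$ are continuous, a theorem of Deimling [1] gives, for each $t\in(0,1)$, a unique $x_t\in C$ with
$$x_t=tf(x_t)+(1-t)Tx_t.\tag{V}$$

For constant $f$ and nonexpansive $T$ with a fixed point, the convergence of (V) as $t\to0$ is due to Browder [2] and Halpern [3] in Hilbert spaces, and to Reich [4] in uniformly smooth spaces. Moudafi [5] and Xu [6] allowed $f$ to be a contraction. Qin, Cho and Wang [7, Theorem 2.1] proved convergence for a continuous pseudocontraction $T$ with a fixed point and a continuous bounded strong pseudocontraction $f$. Their spaces are reflexive, with normal structure and a uniformly Gâteaux differentiable norm; see also Morales [8]. In [7, Remark 2.8] they asked for an explicit process with such an $f$ for zeros of accretive operators.

These theorems have no uniform rate of convergence. On $[-1,1]$, with $f\equiv1$ and $T=(1-\lambda)I$, we have $x_t=t/(t+\lambda(1-t))$, which tends to zero slowly when $\lambda$ is small. A standard substitute for a rate is a bound on fluctuations [9, 10]. The path has *$N$ $\varepsilon$-fluctuations* if there are parameters
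$$1>s_1>t_1\ge s_2>t_2\ge\dots\ge s_N>t_N>0$$
with $\|x_{s_i}-x_{t_i}\|\ge\varepsilon$ for all $i$. For a sequence, the definition is the same with increasing indices.

We call $(C,T,f)$ *admissible* if $C\subset B_E$ is nonempty, closed and convex, $T:C\to C$ is a continuous pseudocontraction with a fixed point, and $f:C\to C$ is a continuous $\alpha$-strong pseudocontraction. Other bounded sets are covered by translation and scaling. Put
$$\mathcal N_E(\alpha,\varepsilon)=\sup\{N:\text{the path of some admissible triple in }E\text{ has }N\ \varepsilon\text{-fluctuations}\}.$$

If $f\equiv u$ in a Hilbert space, Halpern's argument [3] gives
$$\|x_s-x_t\|^2\le\|x_s-u\|^2-\|x_t-u\|^2,\quad s<t,$$
so there are at most $4/\varepsilon^2$ fluctuations; see Kohlenbach [11]. Rates of metastability, a weaker kind of information, were obtained by Kohlenbach and Sipoş [12] for Reich's theorem, by Körnlein [13] for contractions $f$, and by Kohlenbach and Pinto [14] for Meir-Keeler contractions.

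The closest estimates that we know concern Galerkin solutions on nested subspaces. Feischl [15] bounded the sum of $N$ squared increments by $O(N^{1-\delta})$ for stable linear problems, and Feischl and Niederkofler [16] extended this to strongly monotone Lipschitz operators. Such estimates give polynomial fluctuation bounds, but $\delta$ depends on the Lipschitz constant. None of these results covers the mappings $f$ of [7], for which no modulus of continuity is prescribed. This leads to three questions.

1. Is there a fluctuation bound for (V) that is independent of the modulus of continuity of $f$, and what is the best one?
2. Can a stronger geometric assumption on the space make this bound polynomial?
3. Can another process, such as an explicit one, fluctuate substantially less than the path?

In Section 2 we prove that
$$\lim_{\varepsilon\to0}\varepsilon\log\mathcal N_H(\alpha,\varepsilon)=\frac{\pi}{1-\alpha}$$
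for every infinite-dimensional Hilbert space $H$. We also prove that $\log\mathcal N_E(\alpha,\varepsilon)$ has order $1/\varepsilon$ in infinite-dimensional $L^q$ spaces, $1<q<\infty$. The second question has a negative answer in every infinite-dimensional Banach space. The third has a negative answer in Hilbert spaces for the continuous processes defined below.

The underlying phenomenon is the logarithmic growth of triangular truncation, studied by Kwapień and Pełczyński [17], whose asymptotic constant $1/\pi$ was found by Angelos, Cowen and Narayan [18]. We do not use those theorems. In our problem the increments of the path may have different sizes on different scales, and both bounds require a precise weighting of these scales.

Let $\mathcal T(H)$ be the set of firmly nonexpansive mappings $T:H\to B_H$, that is, those with $\|Tx-Ty\|^2\le\langle Tx-Ty,x-y\rangle$. This set is convex, and it is complete for the supremum distance. By Minty's theorem [19], its elements are the resolvents $(I+A)^{-1}$ of the $m$-accretive operators with $D(A)\subset B_H$, and $F(T)=A^{-1}(0)\neq\emptyset$.

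Fix a continuous $\alpha$-strong pseudocontraction $f:B_H\to B_H$, and let $Q_T(f)$ be the limit of (V). A *continuous viscosity process for $f$* is a sequence of continuous mappings $z_n:\mathcal T(H)\to H$ such that $z_n(T)\to Q_T(f)$ for every $T$. The dependence on $f$ is unrestricted. An *$f$-chain* is a finite or infinite sequence $u_0,u_1,\dots$ in $B_H$ such that
$$\langle u_i-f(u_i),u_j-u_i\rangle\ge0,\quad\forall j\ge i.$$

We use four known results. The first is a special case of the convergence theorem mentioned above.

**Lemma 1.1** [7] *For an admissible triple in a Hilbert space, $x_t$ converges as $t\to0$ to the unique $u\in F(T)$ such that $\langle u-f(u),p-u\rangle\ge0$ for all $p\in F(T)$.*

**Lemma 1.2** [20] *Let $R$ be a bounded linear operator on $H$ with $\langle Rg,g\rangle\ge\kappa\|g\|^2$ for some $\kappa>0$, and let $K\subset H$ be nonempty, closed and convex. For each $x\in H$ there is a unique $g\in K$ with $\langle Rg-x,g'-g\rangle\ge0$ for all $g'\in K$.*

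**Lemma 1.3** [21] *Let $E$ be infinite-dimensional, let $(V,|\cdot|)$ be a finite-dimensional Hilbert space, and let $\eta>0$. Then $V$ can be identified linearly with a subspace of $E$ so that $\|x\|\le|x|\le(1+\eta)\|x\|$ on $V$.*

**Lemma 1.4** [22] *The discrete Hilbert transform $(\mathcal Ha)_i=\sum_{j\ne i}a_j/(j-i)$ is bounded on $\ell^r(\mathbb Z)$ for $1<r<\infty$.*

We also need the following four lemmas, which we prove.

**Lemma 1.5** *Let $(C,T,f)$ be admissible in a smooth space, and put $v_t=x_t-f(x_t)$. For $0<s\le t<1$,*
$$\langle v_t,J(x_s-x_t)\rangle\ge0,\qquad\langle v_s,J(x_s-x_t)\rangle\ge k\|x_s-x_t\|^2.\tag{1.1}$$
*If $(C,T',f)$ is also admissible, with path $x'_t$, then for all $s,t\in(0,1)$,*
$$\|x_t-x_s'\|\le\frac{2|t-s|+\sup_{x\in C}\|Tx-T'x\|}{kt}.\tag{1.2}$$

*Proof* Let $s<t$, $x^*=J(x_s-x_t)$ and $\tau_t=t/(1-t)$. Since $x_t-Tx_t=-\tau_tv_t$ and $T$ is pseudocontractive, $\langle\tau_tv_t-\tau_sv_s,x^*\rangle\ge0$. Hence
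$$(\tau_t-\tau_s)\langle v_t,x^*\rangle\ge\tau_s\langle v_s-v_t,x^*\rangle.$$
Together with $\langle v_s-v_t,x^*\rangle\ge k\|x_s-x_t\|^2$, this proves (1.1).

The mapping $U=I-tf-(1-t)T$ satisfies $\|Ux-Uy\|\ge kt\|x-y\|$ and $Ux_t=0$. Now (1.2) follows from
$$Ux_s'=(s-t)\big(f(x_s')-T'x_s'\big)+(1-t)(T'x_s'-Tx_s').\qquad\square$$

By Lemma 1.1 and (1.2), the sampled path $z_n(T)=x_{1/(n+2)}$, $n\ge0$, is a continuous viscosity process.

The next lemma uses the familiar device of intersecting fixed point sets by taking convex combinations; see Bruck [23].

**Lemma 1.6** *Let $\{u_i\}$ be an $f$-chain, let $\{z_n\}$ be a continuous viscosity process for $f$, and let $\eta_i>0$. Then there are $T\in\mathcal T(H)$ and $n_0<n_1<\cdots$ such that $\|z_{n_i}(T)-u_i\|\le\eta_i$ for all $i$.*

*Proof* Let $K_i$ be the closed convex hull of $\{u_j:j\ge i\}$, and put $T_0=P_{K_0}$. Suppose that $F(T_i)=K_i$ and that $\|z_{n_l}(T_i)-u_l\|<\eta_l$ for $l<i$. The chain inequalities and Lemma 1.1 give $Q_{T_i}(f)=u_i$. Choose $n_i$, larger than the preceding indices, with $\|z_{n_i}(T_i)-u_i\|<\eta_i$.

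If $u_i$ is the last term, take $T=T_i$. Otherwise put
$$T_{i+1}=(1-\lambda)T_i+\lambda P_{K_{i+1}},$$
where $0<\lambda<2^{-i}$ is so small that $\|z_{n_l}(T_{i+1})-u_l\|<\eta_l$ for all $l\le i$. Clearly $K_{i+1}\subset F(T_{i+1})$. Conversely, if $x=T_{i+1}x$ and $p=P_{K_{i+1}}x$, then
$$\|x-p\|=(1-\lambda)\|T_ix-T_ip\|\le(1-\lambda)\|x-p\|,$$
so $x=p$. Thus $F(T_{i+1})=K_{i+1}$, and the induction continues. For an infinite chain, $\{T_i\}$ is Cauchy in $\mathcal T(H)$, and its limit has the required property. $\square$

**Lemma 1.7** *For complex $w$ with $\operatorname{Re}w\ge0$, define, using the principal logarithm,*
$$\Psi(w)=2\int_0^\infty\log\Big(1+\frac{w}{\cosh t}\Big)dt,\qquad\Phi(w)=\operatorname{Re}\Psi(w)-\frac{(\operatorname{Im}\Psi(w))^2}{\pi^2}.$$
*Then $\Phi(w)\ge0$. Moreover, $\Phi(w)/\log^2|w|\to1$ as $|w|\to\infty$ and $\arg w\to0$.*

*Proof* For $0<\theta\le\pi/2$ we have
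$$\Psi'(\cos\theta)=2\int_0^\infty\frac{dt}{\cosh t+\cos\theta}=\frac{2\theta}{\sin\theta}.$$
Since $\Psi(0)=0$, it follows that $\Psi(\cos\theta)=\pi^2/4-\theta^2$. By analytic continuation and continuity, $\Psi(\cosh\zeta)=\pi^2/4+\zeta^2$ whenever $|\operatorname{Im}\zeta|\le\pi/2$.

Every $w$ with $\operatorname{Re}w\ge0$ equals $\cosh(\sigma+\mathrm i\eta)$ for some real $\sigma$ and $|\eta|\le\pi/2$. Therefore
$$\Phi(w)=\Big(\sigma^2+\frac{\pi^2}4\Big)\Big(1-\frac{4\eta^2}{\pi^2}\Big)\ge0.$$
Finally, $|w|^2=\cosh^2\sigma-\sin^2\eta$ and $\operatorname{Re}w=\cosh\sigma\cos\eta$. In the stated limit, these give $|\sigma|=\log|w|+O(1)$ and $\eta\to0$. $\square$

The last lemma is needed only for $L^q$. Its proof separates variables by a Fourier expansion in the logarithm of a ratio, as in Potapov and Sukochev [24].

**Lemma 1.8** *Let $1<q<\infty$, $q'=q/(q-1)$ and $\varphi(a)=|a|^{q-1}\operatorname{sgn}a$. There is a constant $K$, depending only on $q$, such that for every finite interval $P\subset\mathbb Z$ and all real numbers $a_i$,*
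$$\sum_{i\in P}\Big|\sum_{j\in P\setminus\{i\}}\frac{\varphi(a_j-a_i)+\varphi(a_i)}{j-i}\Big|^{q'}\le K\sum_{i\in P}|a_i|^q.$$

*Proof* Write $\varphi(a-b)+\varphi(b)=\varphi(a)+R(a,b)$. Lemma 1.4 on $\ell^{q'}$ handles the term $\varphi(a)$. The function $R$ is positively homogeneous of degree $q-1$ and vanishes when $ab=0$.

Put $\gamma=\frac12\min\{1,q-1\}$. Choose a smooth function $\chi$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Fix signs $\sigma,\sigma'\in\{\pm1\}$. If $a,b$ have these signs and $u=\log|a/b|$, then
$$R(a,b)=|a|^{q-1-\gamma}|b|^\gamma\rho_1(u)+|a|^\gamma|b|^{q-1-\gamma}\rho_2(u),$$
where
$$\rho_1(u)=\chi(u)e^{\gamma u}R(\sigma,\sigma'e^{-u}),\qquad\rho_2(u)=(1-\chi(u))e^{-\gamma u}R(\sigma e^u,\sigma').$$

Both functions are locally absolutely continuous. They and their derivatives are $O(e^{-\gamma|u|})$ at infinity. The derivatives are continuous away from $0$ and are $O(1+|u|^{q-2})$ near $0$. Thus $\rho_l\in L^1(\mathbb R)$ and $\rho_l'\in L^r(\mathbb R)$ for some $r\in(1,2]$. By the Hausdorff-Young and Hölder inequalities, the Fourier transform of $\rho_l$ is integrable.

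Apply Fourier inversion, note that $e^{\mathrm i\tau u}=|a|^{\mathrm i\tau}|b|^{-\mathrm i\tau}$, and sum over the four pairs of signs. This represents $R(a,b)$ as an integral, against a finite complex measure depending only on $q$, of products $g(a)h(b)$ with
$$|g(a)|\le|a|^s,\qquad|h(b)|\le|b|^{q-1-s},\qquad s\in\{\gamma,\,q-1-\gamma\}.$$
Extend $\mathbf a=(a_i)$ by zero outside $P$. Since $0<s<q-1$, Hölder's inequality and Lemma 1.4 give
$$\|h(\mathbf a)\,\mathcal H(g(\mathbf a))\|_{q'}\le\|h(\mathbf a)\|_{q/(q-1-s)}\|\mathcal H(g(\mathbf a))\|_{q/s}\le K'\|\mathbf a\|_q^{q-1},$$
with $K'$ depending only on $q$. Minkowski's integral inequality finishes the proof. $\square$

## 2 Main results

We begin with the construction on which all the lower bounds rest.

**Theorem 2.1** *Let $0<c<\pi/(1-\alpha)$. For every sufficiently small $\varepsilon>0$ there are a finite-dimensional Hilbert space $V$, a Lipschitz $\alpha$-strong pseudocontraction $f:V\to B_V$, and an $f$-chain $u_0,\dots,u_N$ such that*
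$$N\ge e^{c/\varepsilon},\qquad\|u_{n+1}-u_n\|>\varepsilon\quad(0\le n<N).$$
*Consequently, every continuous viscosity process for this $f$ has at least $e^{c/\varepsilon}$ $\varepsilon$-fluctuations for some $T\in\mathcal T(V)$. The same holds in every Hilbert space containing $V$, with $f\circ P_V$ in place of $f$.*

*Proof* First, we choose the parameters. Fix $c<c_0<c_1<\pi/k$ and put $a=c_1^2/4$. For $\delta\in(0,1)$, define on $\Lambda=[-\delta,1+\delta]$ the functions
$$d(\sigma)=\frac{a(1+3\delta)}{1+2\delta-\sigma},\qquad\chi(\sigma)=1+\delta+\Big(1-\frac{|\sigma|}{\delta}\Big)_+,\qquad b=\frac{2k}{\pi}\chi d.$$
Then $d\ge d(-\delta)=a$ and $d'=d^2/(a(1+3\delta))$. Hence
$$\rho_0^2:=\int_\Lambda\frac{b^2}{d'}=\Big(\frac{kc_1}{\pi}\Big)^2(1+3\delta)\int_\Lambda\chi^2.$$
The last integral tends to $1$ as $\delta\to0$, so we can fix $\delta$ with $\rho_0<1$. Put $L=\lfloor c_0/\varepsilon\rfloor$ and $N=\lfloor e^L\rfloor$. For small $\varepsilon$ we have $N\ge e^{c/\varepsilon}$. The implied constants below depend only on $\alpha$, $c_1$ and $\delta$.

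Regard $H_0=L^2(\Lambda;\mathbb C)\oplus\ell^2$ as a real Hilbert space, and let $\{\mathbf e_n\}$ be the unit vector basis of $\ell^2$. Define $u_n=(u_n',u_n'')$ by
$$u_n'(\sigma)=\frac{\sqrt{d'(\sigma)}}{L}\exp(\mathrm ine^{-L\sigma}),\qquad u_n''=\frac{(-1)^n\sqrt a}{L^{3/2}}(\mathbf e_{n+1}+\dots+\mathbf e_{n+L}).$$
The second component produces the fluctuations, and the first will supply the chain inequalities. We have $\|u_n\|^2=d(1+\delta)/L^2$ for every $n$, and
$$\tfrac12\|u_{n+h}''-u_n''\|^2=\frac a{L^2}\Big(1-(-1)^h\Big(1-\frac hL\Big)_+\Big).\tag{2.1}$$
In particular, for large $L$,
$$\|u_{n+1}-u_n\|\ge\frac{c_1}{L}\Big(1-\frac1{2L}\Big)^{1/2}>\frac{c_0}L\ge\varepsilon.$$
Define a bounded linear operator on $H_0$ by $S(y,w)=(\mathrm iL(b/d')y,0)$. It satisfies $\langle Sx,x\rangle=0$ and $\|Su_n\|=\rho_0$.

Next, we show that for large $L$,
$$\langle ku_n+Su_n,u_{n+h}-u_n\rangle>0,\quad0\le n<n+h\le N.\tag{2.2}$$
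Write $h=e^{Ls}$ with $s\in[0,1]$. The function
$$W(\tau)=\int_0^{e^\tau}\frac{\sin x}x\,dx-\frac\pi2\mathbf 1_{\{\tau>0\}}$$
satisfies $|W(\tau)|\le2e^{-|\tau|}$. It has derivative $\sin(e^\tau)$ for $\tau\ne0$, and a jump of $-\pi/2$ at $0$. Since $b$ is Lipschitz, integration by parts on $[-\delta,s]$ and on $[s,1+\delta]$ gives, uniformly in $s$,
$$L^2\langle Su_n,u_{n+h}\rangle=L\int_\Lambda b(\sigma)\sin\big(e^{L(s-\sigma)}\big)\,d\sigma=\frac\pi2b(s)+O(1/L).\tag{2.3}$$
We also have
$$\frac{L^2}2\|u_{n+h}'-u_n'\|^2=\int_\Lambda d'(\sigma)\Big(1-\cos\big(e^{L(s-\sigma)}\big)\Big)d\sigma=d(s)-a+O(1/L).\tag{2.4}$$
Indeed, the part $\sigma\ge s$ contributes $O(1/L)$ because $1-\cos x\le x^2/2$. On $\sigma\le s$, the cosine contributes $O(1/L)$ by integration by parts, because $\int_1^Xx^{-1}\cos x\,dx$ is bounded for $X\ge1$.

All $u_n$ have the same norm, so $\langle u_n,u_{n+h}-u_n\rangle=-\frac12\|u_{n+h}-u_n\|^2$. Combining (2.1), (2.3) and (2.4), we obtain
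$$\begin{aligned}L^2\langle ku_n+Su_n,u_{n+h}-u_n\rangle&\ge k\big((\chi(s)-1)d(s)-a\mathbf 1_{\{h<L\}}\big)-O(1/L)\\&\ge ka\big(\chi(s)-1-\mathbf 1_{\{h<L\}}\big)-O(1/L).\end{aligned}$$
Always $\chi(s)\ge1+\delta$. If $h<L$, then $s<(\log L)/L$, so $\chi(s)\ge2+\delta/2$ for large $L$. The right side is therefore at least $ka\delta/2-O(1/L)$, which proves (2.2).

Finally, we replace $S$ by a monotone mapping with bounded range. Fix $\rho\in(\rho_0,1)$, and let $L$ be large enough that $\|u_n\|\le1-\rho$. Choose $\eta>0$ so small that $S_\eta=S+\eta I$ satisfies $\|S_\eta u_n\|\le\rho$ and that the finitely many inequalities (2.2) hold with $S_\eta$ in place of $S$. The operator $R=S_\eta^{-1}$ is bounded, and
$$\langle Rg,g\rangle=\eta\|Rg\|^2\ge\kappa\|g\|^2,\qquad\kappa=\eta/\|S_\eta\|^2.$$
Let $G(x)$ be the solution given by Lemma 1.2 for $K=\rho B_{H_0}$. Adding the inequalities for $x$ and $y$ yields
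$$\langle G(x)-G(y),x-y\rangle\ge\kappa\|G(x)-G(y)\|^2.$$
Thus $G$ is monotone and Lipschitz. By uniqueness, $G(u_n)=S_\eta u_n$. The mapping
$$f_0=\alpha P_{(1-\rho)B_{H_0}}-G$$
is a Lipschitz $\alpha$-strong pseudocontraction with values in $B_{H_0}$, and $u_n-f_0(u_n)=ku_n+S_\eta u_n$. Hence $u_0,\dots,u_N$ is an $f_0$-chain.

Let $V$ be the real span of these points and let $f=P_Vf_0|_V$. All the required properties pass to $f$. They also pass to $f\circ P_V$ on any larger Hilbert space. The assertions about processes follow from Lemma 1.6 with sufficiently small $\eta_i$. $\square$

**Remark 2.2** Let $T,T'\in\mathcal T(H)$ correspond to $m$-accretive operators $A,A'$, with resolvents $J_r,J_r'$. Then
$$\|J_rx-J_r'x\|\le(1+|1-r|)\sup_{w\in H}\|Tw-T'w\|.$$
To see this, put $y=J_rx$, $w=y+(x-y)/r$ and $y'=T'w$. Then $y=Tw$ and $y'=J_r'(x+(1-r)(y'-y))$, and $J_r'$ is nonexpansive.

It follows that the iterates of any recursion built from $f$, resolvents and linear combinations, with prescribed parameters, depend continuously on $T$. Theorem 2.1 applies to every such recursion that converges to $Q_T(f)$ for all $T\in\mathcal T(H)$. This limits what an answer of that form to [7, Remark 2.8] can achieve.

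We now transfer the example to arbitrary infinite-dimensional spaces.

**Theorem 2.3** *For every infinite-dimensional real Banach space $E$,*
$$\liminf_{\varepsilon\to0}\varepsilon\log\mathcal N_E(\alpha,\varepsilon)\ge\frac\pi{1-\alpha}.$$
*This remains true if $C$ is required to be compact, $T$ nonexpansive, and $f$ Lipschitz with a constant that may depend on $\varepsilon$.*

*Proof* Given $0<c<\pi/k$, choose $\alpha'\in(0,\alpha)$ with $c<\pi/(1-\alpha')$. Take $(V,|\cdot|)$, $f$ and $N$ from Theorem 2.1 for $\alpha'$, and put $C=B_V$. Lemma 1.6, applied to the sampled path, gives $T\in\mathcal T(V)$ and $t_0>\dots>t_N$ such that
$$|x_{t_i}-x_{t_{i-1}}|>\varepsilon,\quad1\le i\le N.\tag{2.5}$$
By (1.2), these inequalities survive when $T$ is replaced by $\theta T$ with $\theta<1$ close to $1$. We may therefore assume that $T$ is a strict contraction.

Let $L_0$ be a Lipschitz constant of $I-f$. For $s>0$, the mapping $U=(1-s)I+sf$ has Lipschitz constant at most $(1-2s(1-\alpha')+s^2L_0^2)^{1/2}$. Fix $s$ so small that this is less than $1-sk$.

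Embed $V$ in $E$ by Lemma 1.3. If $\eta$ is small enough, then in the norm of $E$ the mapping $T$ is nonexpansive, $U$ is $(1-sk)$-Lipschitz, and (2.5) still holds. Also $C\subset B_E$. For $x,y\in C$ and $x^*\in J(x-y)$,
$$(1-s)\|x-y\|^2+s\langle f(x)-f(y),x^*\rangle=\langle Ux-Uy,x^*\rangle\le(1-sk)\|x-y\|^2.$$
Thus $f$ is an $\alpha$-strong pseudocontraction in $E$. Equation (V) does not involve the norm, so the path is unchanged and $\mathcal N_E(\alpha,\varepsilon)\ge e^{c/\varepsilon}$. $\square$

Next, we show that the constant $\pi$ is exact in Hilbert space.

**Theorem 2.4** *There is a sequence $\omega_N\to0$, depending only on $\alpha$, with the following property. Suppose that the path of an admissible triple in a Hilbert space has $N$ $\varepsilon$-fluctuations, and that the values $f(x_t)$ at their endpoints lie in a ball of radius $M\le1$. Then*
$$\varepsilon\log N\le\frac{\pi M}{1-\alpha}+\omega_N.\tag{2.6}$$
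*In particular, $\mathcal N_H(\alpha,\varepsilon)$ is finite. If $H$ is infinite-dimensional, then*
$$\lim_{\varepsilon\to0}\varepsilon\log\mathcal N_H(\alpha,\varepsilon)=\frac\pi{1-\alpha}.$$

*Proof* Since $\varepsilon\le2$, it suffices to consider large $N$. Put $n=2N$. List the endpoints of the fluctuations as $u_1,\dots,u_n$ in order of nonincreasing parameter, so that $\|u_{2i}-u_{2i-1}\|\ge\varepsilon$. Put $y_i=f(u_i)$, and choose $y$ with $\|y_i-y\|\le M$ for all $i$. Adding the two inequalities in (1.1) gives
$$k\|u_j-u_i\|^2\le\|u_j\|^2-\|u_i\|^2-\langle y_i+y_j,u_j-u_i\rangle,\quad1\le i<j\le n.\tag{2.7}$$

Extend both sequences with period $n$. For a fixed $h\ge1$, inequality (2.7) with $j=i+h$ can fail for at most $h$ indices $i\in\{1,\dots,n\}$. It fails by at most $9$, because all the vectors lie in $B_H$. Averaging over $i$ and using $\sum_i(u_{i-h}-u_{i+h})=0$, we get
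$$\frac kn\sum_{i=1}^n\|u_{i+h}-u_i\|^2\le\frac1n\sum_{i=1}^n\langle y_i-y,u_{i-h}-u_{i+h}\rangle+\frac{9h}n.\tag{2.8}$$

Next, we choose weights for these inequalities. Put $\ell=\log n$, $\beta=\ell^{-3}$, $m=n\ell^{-4}$ and
$$\lambda(z)=\frac{1-z}{1-z+\beta},\quad|z|=1.$$
Then $\operatorname{Re}\lambda(z)\ge0$. For $c\ge0$ let $r_c=(1+c)/(1+c+\beta)$. Expanding the logarithms gives
$$\log(1+c\lambda(z))=\log\big((1+c)(1-z)+\beta\big)-\log(1-z+\beta)=\sum_{h\ge1}\frac{r_c^h-r_0^h}{h}(1-z^h).$$
The coefficients are nonnegative, and $\sum_h(r_c^h-r_0^h)=c/\beta$. Take $c=m/\cosh t$ and integrate as in Lemma 1.7. We obtain numbers $w_h\ge0$ with
$$\psi(z):=\Psi(m\lambda(z))=\sum_{h\ge1}w_h(1-z^h),\qquad\sum_{h\ge1}hw_h=\frac{\pi m}\beta=\frac{\pi n}\ell.\tag{2.9}$$

In the complexification of $H$, write $u_i=\sum_{z^n=1}\hat u(z)z^i$ and put $\mu(z)=\|\hat u(z)\|^2$. By Parseval's identity, $\sum_z\mu(z)\le1$ and
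$$\frac1n\sum_i\|u_{i+h}-u_i\|^2=2\sum_z\operatorname{Re}(1-z^h)\mu(z).$$
The sequence $\sum_hw_h(u_{i-h}-u_{i+h})$ has Fourier coefficients $2\mathrm i\operatorname{Im}\psi(z)\,\hat u(z)$. Multiply (2.8) by $w_h$, sum over $h$, and apply the Cauchy-Schwarz inequality and (2.9). With $X=(\sum_z(\operatorname{Im}\psi(z))^2\mu(z))^{1/2}$, this yields
$$2k\sum_z\operatorname{Re}\psi(z)\mu(z)\le2MX+\frac{9\pi}\ell.$$
It follows that
$$\sum_z\Phi(m\lambda(z))\mu(z)\le\frac{MX}k-\frac{X^2}{\pi^2}+\frac{9\pi}{2k\ell}\le\frac{\pi^2M^2}{4k^2}+\frac{9\pi}{2k\ell}.\tag{2.10}$$

By Lemma 1.7, every term on the left is nonnegative. Let $Z$ be the set of $n$th roots of unity with $|1-z|\ge\ell^{-2}$. On $Z$ we have $|\lambda(z)-1|\le\beta/|1-z|\le1/\ell$. Since $\log m\sim\ell$, Lemma 1.7 gives $\Phi(m\lambda(z))=(1+o(1))\ell^2$ uniformly on $Z$. Hence (2.10) implies
$$\Big(\sum_{z\in Z}\mu(z)\Big)^{1/2}\le\frac1\ell\Big(\frac{\pi M}{2k}+o(1)\Big),\tag{2.11}$$
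where the error term can be taken to depend only on $n$ and $k$.

Finally, write $u_i=u_i'+u_i''$, where $u_i'=\sum_{z\in Z}\hat u(z)z^i$. Then
$$\frac1N\sum_{i=1}^N\|u_{2i}'-u_{2i-1}'\|^2\le\frac4n\sum_{i=1}^n\|u_i'\|^2=4\sum_{z\in Z}\mu(z),$$
$$\frac1N\sum_{i=1}^N\|u_{2i}''-u_{2i-1}''\|^2\le2\sum_{z\notin Z}|1-z|^2\mu(z)\le2\ell^{-4}.$$
Minkowski's inequality and (2.11) give $\varepsilon\le(\pi M/k+o(1))/\ell$. This proves (2.6).

We may always take $M=1$. Given $\eta>0$, choose $N_0$ with $\omega_N\le\eta$ for $N\ge N_0$. Then
$$\mathcal N_H(\alpha,\varepsilon)\le\max\{N_0,\exp((\pi/k+\eta)/\varepsilon)\}.$$
Together with Theorem 2.3, this proves the remaining assertions. $\square$

**Remark 2.5** In Euclidean space of fixed dimension $d$, the growth is polynomial. Indeed, for fluctuations with indices $i<j$, (1.1) gives $\langle v_{t_i},x_{s_j}-x_{s_i}\rangle\ge k\varepsilon^2$. The points $x_{s_i}$ are therefore $k\varepsilon^2/2$-separated, and comparison of volumes gives $N\le(1+4/(k\varepsilon^2))^d$.

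The exponential order is the same in $L^q$, although the duality mapping is no longer linear.

**Theorem 2.6** *Let $E=L^q(\nu)$ for a measure $\nu$, where $1<q<\infty$. There is a constant $K_q$, depending only on $q$, such that*
$$\mathcal N_E(\alpha,\varepsilon)\le\exp\Big(\frac{K_q}{(1-\alpha)\varepsilon}\Big),\quad\forall\varepsilon>0.$$

*Proof* Given $N\ge1$ fluctuations, list their endpoints $u_1,\dots,u_{2N}$ as above. Keep the first $2^m$, where $2^m\le2N<2^{m+1}$. Put $v_i=u_i-f(u_i)$, so that $\|v_i\|\le2$. Since $J(x)=\|x\|^{2-q}\varphi(x)$ for $x\ne0$, (1.1) gives
$$k\|u_j-u_i\|^q\le\int(v_i+v_j)\varphi(u_j-u_i)\,d\nu,\quad i<j.$$
For an interval $P$ of indices, it follows that
$$k\sum_{\substack{i,j\in P\\i<j}}\frac{\|u_j-u_i\|^q}{j-i}\le\sum_{i\in P}\int v_i\sum_{j\in P\setminus\{i\}}\frac{\varphi(u_j-u_i)}{j-i}\,d\nu.\tag{2.12}$$

Fix $z\in E$, and add and subtract $\varphi(u_i-z)$ in the last numerator. Apply Lemma 1.8 pointwise to $a_i=u_i-z$, and then use Hölder's inequality. The right side of (2.12) is at most
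$$2\big(K^{1/q'}|P|^{1/q}+\|\mathcal H\mathbf 1_P\|_q\big)\Big(\sum_{i\in P}\|u_i-z\|^q\Big)^{1/q'}.$$
Put $D(P)=\inf_z|P|^{-1}\sum_{i\in P}\|u_i-z\|^q$. By Lemma 1.4, there is $K_1$ depending only on $q$ such that
$$k\sum_{\substack{i,j\in P\\i<j}}\frac{\|u_j-u_i\|^q}{j-i}\le K_1|P|D(P)^{1/q'}.\tag{2.13}$$

For $1\le l\le m$, divide the indices into consecutive blocks of length $2^l$, which we call dyadic blocks. Let $r_l^q$ be the mean of $D(P)$ over these blocks. The value of $D$ on a block is at least the mean of its values on the two halves. Hence
$$\varepsilon/2\le r_1\le r_2\le\dots\le r_m.$$

For a dyadic block $P'$, let $A(P')$ be the mean of $\|u_j-u_i\|^q$ with $i$ in its first half and $j$ in its second half. Let $z^-$ and $z^+$ be the averages of the $u_i$ over the two halves. By Jensen's inequality, $A(P')$ bounds the mean of $\|u_i-z^+\|^q$ over the first half, the mean of $\|u_j-z^-\|^q$ over the second half, and $\|z^+-z^-\|^q$. Taking $z=z^+$, we obtain $D(P')\le2^qA(P')$.

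Each pair $i<j$ in a dyadic block $P$ lies in opposite halves of exactly one dyadic block $P'\subset P$, and then $j-i<|P'|$. The left side of (2.13) is therefore at least
$$k2^{-q-2}\sum_{P'\subset P}|P'|D(P').$$
Sum over the blocks $P$ of length $2^l$, divide by $2^m$, and use the concavity of $x^{1/q'}$. With $K_2=2^{q+2}K_1$, we arrive at
$$r_1^q+\dots+r_l^q\le\frac{K_2}kr_l^{q-1}.\tag{2.14}$$

For each integer $p\ge0$, let $m_p$ be the number of indices $l$ with $2^{p-1}\varepsilon\le r_l<2^p\varepsilon$. If $m_p>0$, applying (2.14) to the last such index gives $m_p\le2^{q-p}K_2/(k\varepsilon)$. Thus
$$m=\sum_{p\ge0}m_p\le\frac{2^{q+1}K_2}{k\varepsilon}.$$
Since $N<2^m$, the theorem follows. $\square$

So far the examples have depended on $\varepsilon$. Theorems 2.1 and 2.4 also determine how much a single path can fluctuate.

**Corollary 2.7** *For a fixed admissible triple in a Hilbert space, let $N(\varepsilon)$ be the largest number of $\varepsilon$-fluctuations of its path. Then*
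$$\lim_{\varepsilon\to0}\varepsilon\log(1+N(\varepsilon))=0.$$
*Conversely, let $\theta:(0,1)\to(0,\infty)$ satisfy $\theta(\varepsilon)\to0$ as $\varepsilon\to0$. On the unit ball of $\ell^2$ there are a uniformly continuous $\alpha$-strong pseudocontraction $f$ and a firmly nonexpansive mapping $T$ such that*
$$N(\varepsilon_m)\ge\exp\big(\theta(\varepsilon_m)/\varepsilon_m\big)$$
*along a sequence $\varepsilon_m\to0$. In particular, the convergent path (V) can have infinite $p$-variation for every finite $p\ge1$.*

*Proof* Let $0<M\le1$. By Lemma 1.1 and the continuity of $f$, there is $t_*\in(0,1)$ such that the values $f(x_t)$, $t\le t_*$, lie in a ball of radius $M$. By (1.2), at most $2/(kt_*\varepsilon)$ fluctuations lie in $[t_*,1)$. At most one straddles $t_*$, and (2.6) applies to those that remain. Hence
$$\limsup_{\varepsilon\to0}\varepsilon\log(1+N(\varepsilon))\le\pi M/k.$$
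Since $M$ is arbitrary, the first assertion follows.

For the converse, apply Theorem 2.1 with $c=1$ and accuracy $\varepsilon_m'\in(0,1)$, for $m\ge1$. Choose $\varepsilon_m'$ so small that $\varepsilon_m=2^{-m}\varepsilon_m'$ satisfies $\theta(\varepsilon_m)\le2^{-m}$. Scaling by $2^{-m}$ gives a Lipschitz $\alpha$-strong pseudocontraction $f_m:V_m\to2^{-m}B_{V_m}$ and an $f_m$-chain $u_0^m,\dots,u_{N_m}^m$ in $2^{-m}B_{V_m}$. Its increments exceed $\varepsilon_m$, and
$$N_m\ge\exp(2^{-m}/\varepsilon_m)\ge\exp(\theta(\varepsilon_m)/\varepsilon_m).$$

The Hilbert sum $H=\bigoplus_mV_m$ is isometric to $\ell^2$. The mapping $f=\bigoplus_mf_m$ is an $\alpha$-strong pseudocontraction with values in $B_H$. It is uniformly continuous because it is a uniform limit of Lipschitz mappings. List the points
$$\big(u_{N_1}^1,\dots,u_{N_{m-1}}^{m-1},\,u_i^m,\,u_0^{m+1},u_0^{m+2},\dots\big),\quad m\ge1,\ 0\le i\le N_m,$$
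in lexicographic order of $(m,i)$. They lie in $B_H$. Each coordinate moves forward along its own chain, so these points form an $f$-chain. Lemma 1.6, applied to the sampled path with sufficiently small errors, gives $T$ with $N(\varepsilon_m)\ge N_m$ for all $m$.

For $\theta(\varepsilon)=\sqrt\varepsilon$ we have $N_m\varepsilon_m^p\to\infty$ for every $p\ge1$. The sums $\sum_i\|x_{t_{i+1}}-x_{t_i}\|^p$ over finite decreasing sequences of parameters are then unbounded, which is the last assertion. $\square$

**Remark 2.8** Theorems 2.4 and 2.6 give rates of metastability that involve no modulus of continuity of $f$ or $T$. Consider an admissible triple in a Hilbert space or in $L^q$, $1<q<\infty$, and a decreasing sequence $\{t_n\}$ in $(0,1)$. Let $g:\mathbb N\to\mathbb N$, $n_0=0$ and $n_{i+1}=n_i+g(n_i)$. Then for some $i\le\mathcal N_E(\alpha,\varepsilon)$, all the points $x_{t_n}$ with $n_i\le n\le n_{i+1}$ are at mutual distance less than $\varepsilon$. Otherwise each of these intervals would contribute a fluctuation.

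**Remark 2.9** We have not determined the exact constant in $L^q$ for $q\ne2$, and we prove no upper bound for the full class of spaces in [7]. It would be interesting to know which uniformly smooth spaces satisfy $\log\mathcal N_E(\alpha,\varepsilon)=O(1/\varepsilon)$.
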